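# The Critical Dimension in Bayesian Nonparametric Inference for Poisson Point Processes

Claude

*Autonomous unpublished manuscript*

**Summary.** If the intensity measure of a Poisson point process on the unit $q$-cube is given a weighted gamma prior, then for fixed $q$ the centered and rescaled posterior process is known to converge to a Wiener process. We determine how fast $q$ may grow with the sample size $n$. Suppose that the prior shape has bounded mass and the prior scale is bounded away from zero. Suppose also that the true intensity has a density with respect to a product of nonatomic probabilities, bounded above and away from zero uniformly in $n$. If $q\le 2^{\sqrt{\log_2 n}}(\log n)^{-2}$, then for almost all samples the posterior process can be coupled with the Wiener process so that the expected uniform error tends to zero. If $q\ge 2^{\sqrt{\log_2 n}}(\log n)^{9}$, the error tends to infinity for every Gaussian process, even one chosen after the data are seen. For the same priors and an arbitrary true intensity of bounded mass, convergence holds for $q$ up to a small multiple of $(\log n)^3/(\log\log n)^6$.

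## 1. Introduction and Preliminaries

### 1.1. Introduction

Lo (1982) proved two results on weighted gamma priors for the intensity of a Poisson point process. The first (Theorem 3.1 there) is that they are conjugate. The second (Proposition 4.1 there) is that, on $[0,1]^q$ and for a continuous true intensity, the centered and rescaled posterior process converges weakly to a Wiener process. The posterior formula has since been extended to much larger classes of priors and models (Lo and Weng (1989), Kim (1999), James (2005)). We use it as it stands and strengthen the limit theorem.

In a fixed dimension that theorem is well understood. Limit theorems over Donsker classes for related weighted processes are in Præstgaard and Wellner (1993) and James (2008). Couplings for the Dirichlet posterior on the line are in Lo (1987) and Ray and van der Vaart (2021). For the empirical distribution function in $q$ dimensions, Rio (1994) obtains the rate $n^{-1/(2q)}$ up to a logarithm. Dedecker, Merlevède and Rio (2014) make the power of $n$ independent of $q$, with a logarithmic factor that depends on $q$. The bootstrap couplings of Cattaneo, Masini and Underwood (2026) give $n^{-1/(4+4q)}$ for orthants, again up to a logarithm. These rates are stated for fixed $q$, and a rate of the form $n^{-c/q}$ ceases to be informative when $q$ reaches the order of $\log n$.

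Much higher dimensions can be treated if only the supremum of the process is to be approximated (Chernozhukov, Chetverikov and Kato (2016)). There are also Bernstein–von Mises theorems with a growing number of parameters (Boucheron and Gassiat (2009), Panov and Spokoiny (2015)). Our parameter is infinite dimensional for every $q$, and we ask for an approximation of the whole process. Lower bounds for couplings of empirical processes in fixed dimension are due to Beck (1985) and to Huang, Lin, Wang and Pang (2026), who examine the effects of positivity and skewness.

The object of this paper is to locate the dimension at which posterior normality breaks down. For bounded priors and intensities comparable to a product measure, in the sense of Definition 1.2, it is
$$q_n^*=2^{\sqrt{\log_2 n}}$$
up to powers of $\log n$. Informally, the part of an orthant indicator which involves $p$ coordinates at once can have squared norm about $2^{-p}$. It is spread over about $q^p$ directions, and the sample averages these out only if $q^p<n$. The supremum over all orthants magnifies what remains by $\sqrt q$. The two effects balance when $2^p=q$ and $q^p=n$.

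In Sect. 2 we approximate orthant indicators by linear spaces. In Sect. 3 we turn such an approximation into a coupling of the posterior process. In Sect. 4 we show that in high dimension the posterior process is far from every symmetric process. Section 5 contains the limit theorems, including the exponent of the error and a sufficient condition for arbitrary intensities. We do not determine the critical dimension for arbitrary intensities, and we do not seek the best rate for fixed $q$. Section 6 gives applications, among them an extension to nonconjugate priors.

### 1.2. Some Preliminaries on Couplings

Let $\mathcal X=[0,1]^q$, with points $x=(x^1,\dots,x^q)$ ordered coordinatewise. The sets $[0,t]$ are called orthants. Processes are indexed by the rational points of $\mathcal X$, and $\|\cdot\|$ is the supremum norm. For functions continuous from above this is the supremum over all of $\mathcal X$.

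**Definition 1.1.** For processes $X$ and $Y$, let $\rho(X,Y)$ be the infimum of $E\|X-Y\|$ over all couplings of their laws. Let $\gamma(X)$ be the infimum of $\rho(X,G)$ over all Gaussian processes $G$, of any mean and covariance.

The triangle inequality holds for $\rho$, by gluing couplings. Fix $M\ge1$. The letters $c,C$ denote positive constants depending at most on $M$. Throughout, $n$ exceeds a number depending only on $M$.

**Definition 1.2.** A measure $\mu$ on $\mathcal X$ is *dominated by a product* if $\mu\le M\pi$ for some product probability $\pi$. It is *comparable to a product* if $M^{-1}\pi\le\mu\le M\pi$ for some product $\pi$ of nonatomic probabilities. A weighted gamma prior with shape $\alpha$ and scale $\beta$ is *bounded* if $\alpha(\mathcal X)\le M$ and $\beta\ge1/M$.

The next three lemmas are standard in kind.

**Lemma 1.1.** *Let $\mu(\mathcal X)\le M$ and let $K$ be a positive integer. There are at most $(2K+1)^q$ pairs $A\subset A'$ with $\mu(A'\setminus A)\le qM/K$ such that every orthant lies between the members of some pair. Each $A$ is an orthant with corner in a grid having at most $K+1$ values on each axis.*

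*Proof.* On each axis choose quantiles $0=a_0\le\dots\le a_K=1$ so that each open interval $(a_j,a_{j+1})$ has marginal mass at most $M/K$. Take the pairs $([0,a_j],[0,a_j])$ and, when $a_j<a_{j+1}$, the pairs $([0,a_j],[0,a_{j+1}))$. Then form products. □

Write $\|Z\|_k=(E|Z|^k)^{1/k}$. For a family of at most $e^k$ variables,
$$\big\|\max|Z|\big\|_k\le e\max\|Z\|_k .\tag{1.1}$$

**Lemma 1.2.** *Let $(x_i)$ be a Poisson process with finite intensity $n\mu$. Let $(\zeta_i)$ be i.i.d., independent of it, with $E|\zeta_i|^j\le j!$ for all $j$. If $h$ takes values in a Euclidean space, $|h|\le b$ and $\mu(|h|^2)\le\sigma^2$, then for $k\ge1$,*
$$\Big\|n^{-1/2}\Big(\sum_i\zeta_ih(x_i)-nE\zeta_1\,\mu(h)\Big)\Big\|_k\le C\big(\sigma\sqrt k+bk/\sqrt n\big).$$

*Proof.* We use the inequality of Pinelis and Sakhanenko (1986). If independent centered vectors $Z_l$ in a Hilbert space satisfy $\sum E|Z_l|^j\le \frac12 j!\,vb_1^{j-2}$ for all $j\ge2$, then
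$$P\Big\{\Big|\sum Z_l\Big|\ge u\Big\}\le2\exp\{-u^2/(2v+2b_1u)\}.$$
Take $m$ independent summands, each equal to $\zeta h(x)$, $x\sim\mu/\mu(\mathcal X)$, with probability $n\mu(\mathcal X)/m$, and to zero otherwise. After centering they satisfy the hypothesis with $v=8n\sigma^2$ and $b_1=2b$. Let $m\to\infty$ and integrate the tail bound. □

The last lemma is the usual interpolation with a Stein kernel; compare Ledoux, Nourdin and Peccati (2015).

**Lemma 1.3.** *Let $U$ be a square integrable random vector and $\tau$ an integrable random symmetric matrix. Suppose that $E\,Uf(U)=E\,\tau\nabla f(U)$ for all smooth bounded $f$ with bounded gradient. Let $G$ be standard normal and independent of $(U,\tau)$. For any finite family of vectors $a$,*
$$\rho\big((a\cdot U)_a,(a\cdot G)_a\big)\le E\max_a|a\cdot(\tau-\mathrm{Id})G| .$$

*Proof.* By Kantorovich duality and smoothing, it suffices to bound $E\Psi(U)-E\Psi(G)$ for smooth $\Psi$ with bounded derivatives and $|\nabla\Psi\cdot v|\le\max_a|a\cdot v|$. Put $U_s=\sqrt s\,U+\sqrt{1-s}\,G$. The hypothesis and Gaussian integration by parts give
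$$\frac d{ds}E\Psi(U_s)=\frac12E\operatorname{tr}\{(\tau-\mathrm{Id})\nabla^2\Psi(U_s)\}=\frac{E\,\nabla\Psi(U_s)\cdot(\tau-\mathrm{Id})G}{2\sqrt{1-s}} .$$
Integrate over $0<s<1$. □

## 2. The Widths of the Orthants

**Definition 2.1.** For $d\ge1$, the Kolmogorov width $\delta_d(\mu)$ is the infimum of $\sup_t\operatorname{dist}(1_{[0,t]},V)$ over the subspaces $V\subset L^2(\mu)$ of dimension at most $d$.

Approximation by functions of few coordinates under product measures is familiar in learning theory (Blais, O'Donnell and Wimmer (2010)). For Boolean conjunctions under symmetric distributions, Feldman and Kothari (2015) obtain spaces of dimension $q^{O(\log(1/\varepsilon))}$ for error $\varepsilon$ in $L^1$. We need continuous thresholds and the exact constant in the exponent. Both come from a weighted hyperbolic cross of Haar functions.

**Proposition 2.1.** *Let $\mu$ be dominated by a product. Let $Q\ge q$ and $1\le p\le Q$ be integers, and let $0<\varepsilon\le1/5$. Then*
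$$\delta_d(\mu)^2\le Me^{6\varepsilon p}2^{-p}\qquad\text{for }d\ge\Big(C\varepsilon^{-3}\frac Qp\log\frac{eQ}{\varepsilon p}\Big)^p .$$

*Proof.* Let $u$ be uniform on $[0,1]^Q$, and obtain $x\sim\pi$ from its first $q$ coordinates by quantile transformations. An orthant indicator in $x$ is an orthant indicator in $u$. Conditional expectation given $x$ increases neither the dimension of an approximating space nor its error. It is therefore enough to treat Lebesgue measure on $[0,1]^Q$, without the factor $M$. By reflection we may consider products of the functions $1_{[s,1]}$.

Let $f_J$ be the coefficient of $1_{[s,1]}$ at the normalized Haar function of $J=[(k-1)2^{-l},k2^{-l})$. The constant coefficient is $1-s$, and $\sum f_J^2=s(1-s)$. At each level $l$ only the interval containing $s$ contributes. For that interval,

- if $2^{-l}>s$, then $k=1$ and $f_J^2\le s^22^l$;
- if $2^{-l}\le s$, then $k\le 2s2^l$ and $f_J^2\le2^{-l}/4$.

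Summing geometric series gives $\sum\sqrt k\,f_J^2\le3.3\,s$ and $\sum2^{l/2}f_J^2\le2.5\sqrt s$. With $\eta=\varepsilon p/Q$ and $\omega_J=k+\eta2^l$, it follows that
$$\sum_J\sqrt{\omega_J}\,f_J^2\le5(s+\eta).$$

Put $z=2/(1+5\varepsilon)\in[1,2)$. Give the constant function the weight $1$, and the Haar function of $J$ the weight $w_J=z(1+\varepsilon\sqrt{\omega_J})$. Since $5\varepsilon z=2-z$,
$$(1-s)^2+\sum_Jw_Jf_J^2\le1+(1-z)s^2+(2-z)\eta\le1+\eta .$$
Give a tensor product the product of the weights of its factors. Let $V$ be spanned by the tensor products of weight at most $z^p$. The squared distance from an orthant indicator to $V$ is at most
$$z^{-p}(1+\eta)^Q\le e^{6\varepsilon p}2^{-p}.$$

To count these products, note that
$$\sum_Jw_J^{-3}\le\varepsilon^{-3}\sum_{l\ge0}\min\{3,\,2(\eta2^l)^{-1/2}\}\le T:=C\varepsilon^{-3}\log(e/\eta),$$
where we may suppose $T\ge1$. Each product spanning $V$ has at most $p$ nonconstant factors and weight at most $2^p$. Hence, for $0<\lambda\le1$,
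$$\dim V\le(8/\lambda)^p(1+\lambda T)^Q .$$
The choice $\lambda=p/(QT)$ gives $\dim V\le(8eQT/p)^p$. □

The next proof adapts an idea of Diakonikolas, Kane and Ren (2025) from the Boolean cube. A few points known to lie in the orthant reduce the number of constraints that a typical point can violate, and a Chebyshev polynomial handles the rest.

**Proposition 2.2.** *If $\mu(\mathcal X)\le M$, then $\delta_d(\mu)\le Cq\exp\{-cq^{-1/6}\sqrt{\log d}\}$.*

*Proof.* We may assume that $\mu$ is a probability. Let $0<\varepsilon\le1/2$ and $\ell=\lceil\log_2(q/\varepsilon^2)\rceil$. It suffices to show that $\delta_d(\mu)\le3\varepsilon$ when $\log d\ge Cq^{1/3}\ell^2$. By Lemma 1.1 with $K=2^\ell$, it is enough to approximate the grid orthants within $2\varepsilon$.

Put $s=\lceil q^{2/3}\rceil$. For $y\in\mathbb R^q$, let $E_y$ be the set of $x$ which exceed $y$ in at most $s$ coordinates. Say that $y$ *serves* $t$ if $y\le t$ and $\mu([0,t]\setminus E_y)\le\varepsilon^2$.

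A rescaled Chebyshev polynomial $T$ of degree $r\le C\sqrt s\,\ell$ satisfies $T(0)=1$ and $|T|\le\varepsilon$ on $[1,s+1]$. If $y$ serves $t$, then
$$1_{E_y}(x)\,T\Big(\sum_j1\{x^j>t^j\}\Big)$$
is within $2\varepsilon$ of $1_{[0,t]}$ in $L^2(\mu)$. As $t$ runs over the grid, these functions lie in a space $V_y$ of dimension at most
$$(1+q(K+1))^r\le\exp(Cq^{1/3}\ell^2).$$
It remains to serve the whole grid with at most $\exp(Cq^{1/3}\ell^2)$ points $y$.

Let $k=\lceil4q/s\rceil$ and draw $\ell$ groups of $k$ independent points from $\mu$. Put $y_0=(-1,\dots,-1)$, and let $y_l$ be the coordinatewise maximum of the first $l$ groups. Fix $t$. Suppose that $y_{l-1}\le t$ and that $D=[0,t]\setminus E_{y_{l-1}}$ has measure greater than $\varepsilon^2$. With probability at least $\varepsilon^{2k}$ the $l$-th group falls in $D$, and then $y_l\le t$.

Condition on this event and add one more independent point from $\mu(\cdot\mid D)$. By exchangeability, the expected number of coordinates in which it strictly exceeds all $k$ others is at most $q/(k+1)$. Thus the conditional expectation of $\mu(D\setminus E_{y_l})/\mu(D)$ is at most $1/4$. With conditional probability at least $1/2$, this ratio is at most $1/2$.

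Since $E_y$ increases with $y$ and $2^{-\ell}\le\varepsilon^2$, one of $y_0,\dots,y_\ell$ serves $t$ with probability at least $\theta=(\varepsilon^{2k}/2)^\ell$. Repeat the experiment $\lceil\theta^{-1}(1+q\log(K+1))\rceil$ times. By a union bound, all grid points are served with positive probability. The number of points $y$ used is at most $\exp(Cq^{1/3}\ell^2)$. □

## 3. The Posterior Process and Its Gaussian Approximation

Let $N_1,\dots,N_n$ be independent Poisson processes with finite intensity $\mu_0$, and let $x_1,\dots,x_S$ be all their points, listed with multiplicity. The prior for the intensity $\nu$ is weighted gamma with finite shape $\alpha$ and positive $\alpha$-integrable scale $\beta$. By Theorem 3.1 and Proposition 2.2 of Lo (1982), the posterior law is that of
$$\nu(dx)=\frac{\beta(x)}{1+n\beta(x)}\Big(\Gamma+\sum_{i\le S}e_i\delta_{x_i}\Big)(dx).$$
Here $\Gamma$ is a gamma random measure with shape $\alpha$ and unit scale, the $e_i$ are standard exponential, and all are independent. We use this version of the posterior for every sample. Put $\xi_i=e_i-1$ and
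$$X_n(t)=\sqrt n\,\{\nu[0,t]-E(\nu[0,t]\mid\text{data})\},\qquad Y_w(t)=n^{-1/2}\sum_{i\le S}w_i1\{x_i\le t\},\quad w\in\mathbb R^S .$$

Let $W$ be the centered Gaussian process on $L^2(\mu_0)$ with $EW(f)W(g)=\mu_0(fg)$. The Wiener process is $W(t)=W(1_{[0,t]})$. Distances involving $X_n$ or $Y_\xi$ always refer to their laws given the data.

**Lemma 3.1.** (a) *If the prior is bounded, then $\rho(X_n,Y_\xi)\le2Mn^{-1/2}+MSn^{-3/2}$.*

(b) *If $q,\alpha,\beta,\mu_0$ are fixed, then $\rho(X_n,Y_\xi)\to0$ almost surely, whether or not the prior is bounded.*

*Proof.* The part of $X_n$ coming from $\Gamma$ has expected norm at most $2\alpha(\mathcal X)/\sqrt n$. The rest of $Y_\xi-X_n$ is $Y_w$ with $w_i=\xi_i/(1+n\beta(x_i))$. This gives (a).

For (b), Doob's inequality applied in each coordinate (Wichura (1969)) gives
$$E(\|Y_w\|^2\mid\text{data})\le4^qn^{-1}\sum_i(1+n\beta(x_i))^{-2}.$$
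By the strong law, the upper limit is at most $4^q\mu_0((1+m\beta)^{-2})$ for every $m$. Let $m\to\infty$. □

**Proposition 3.1.** *Let $\mu_0(\mathcal X)\le M$, $k=3q\log n$, $d\ge1$ and $dk\le n$. With probability at least $1-n^{-3}$,*
$$\rho(Y_\xi,W)\le C\sqrt k\,\big\{\delta_d(\mu_0)+(dk/n)^{1/4}\big\}.$$

*Proof.* Put $\varepsilon=(dk/n)^{1/4}$, $\delta=\delta_d(\mu_0)+\varepsilon$ and $\Lambda=d/\varepsilon^2$. Then $\Lambda\ge1$ and $\Lambda k/n=\varepsilon^2$.

Choose a space of dimension at most $d$ within $\delta$ of every orthant indicator, and let the vector $\varphi$ list an orthonormal basis. Put $\psi=\varphi\,1\{|\varphi|^2\le\Lambda\}$ and $\Sigma=\mu_0(\psi\psi^T)\le\mathrm{Id}$. For an orthant $A$, let $a_A=\mu_0(1_A\varphi)$ and $g_A=a_A\cdot\psi$. We have $|a_A|^2\le M$, $|g_A|\le\sqrt{M\Lambda}$ and $\mu_0\{|\varphi|^2>\Lambda\}\le\varepsilon^2$. Consequently
$$1_A-a_A\cdot\varphi,\qquad 1_A-g_A,\qquad a_A\cdot(\varphi-\psi)\tag{3.1}$$
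all have norm at most $3\delta$ in $L^2(\mu_0)$.

Let $Z\sim N(0,\mathrm{Id}-\Sigma)$ and $G\sim N(0,\mathrm{Id})$ be independent of each other and of everything else, and set
$$U=n^{-1/2}\sum_i\xi_i\psi(x_i)+Z,\qquad\tau=n^{-1}\sum_ie_i\psi(x_i)\psi(x_i)^T+\mathrm{Id}-\Sigma .$$
Since $E(e_i-1)f(e_i)=Ee_if'(e_i)$, Lemma 1.3 applies to $(U,\tau)$ given the data.

Take the pairs of Lemma 1.1 with $K=n$. There are at most $e^k$ of them. Let $A_t$ be the smaller member of a pair enclosing $[0,t]$. With maxima over these pairs, put
$$\Delta_1=\max n^{-1/2}\sum_i|\xi_i|1_{A'\setminus A}(x_i),\qquad\Delta_2=\max\Big|n^{-1/2}\sum_i\xi_i(1_A-g_A)(x_i)\Big|,$$
$$\Delta_3=\max|a_A\cdot(\tau-\mathrm{Id})G| .$$
We pass from $Y_\xi(t)$ to $a_{A_t}\cdot U$, then to $a_{A_t}\cdot G$, and then to $W(t)$. As $G$ has the law of $W(\varphi)$, this gives
$$\begin{aligned}\rho(Y_\xi,W)\le{}&E(\Delta_1+\Delta_2+\Delta_3\mid\text{data})+E\max|a_A\cdot Z|\\&+E\max|W(1_A-a_A\cdot\varphi)|+E\sup_t|W(1_{[0,t]}-1_{A_t})| .\end{aligned}\tag{3.2}$$

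The second and third terms are at most $C\sqrt k\,\delta$, by (1.1) and (3.1). In the last term, the functions have norm at most $\sqrt{qM/n}$. By Lemma 1.1 they can be covered, for every $K$, by $(2K+1)^{2q}$ balls of radius $2\sqrt{qM/K}$. The entropy integral of Dudley (1967) therefore bounds this term by $Ck/\sqrt n\le C\sqrt k\,\varepsilon$.

We estimate the $\Delta_i$ unconditionally. Lemma 1.2 and (1.1) give
$$\|\Delta_1\|_k\le Ck/\sqrt n,\qquad\|\Delta_2\|_k\le C\big(\delta\sqrt k+k\sqrt{\Lambda/n}\big)\le C\sqrt k\,\delta .$$
Next,
$$(\tau-\mathrm{Id})a_A=n^{-1}\Big\{\sum_ie_i(\psi g_A)(x_i)-n\mu_0(\psi g_A)\Big\}.$$
Lemma 1.2 applies with $\sigma^2=M\Lambda$ and $b=\sqrt M\Lambda$, and shows that this vector has $L^k$ norm at most $C(\varepsilon+\varepsilon^2)$. Since $G$ is independent of it, $\|\Delta_3\|_k\le C\sqrt k\,\varepsilon$.

By the inequalities of Jensen and Markov, the first term of (3.2) exceeds $e\|\Delta_1+\Delta_2+\Delta_3\|_k$ with probability at most $e^{-k}\le n^{-3}$. □

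## 4. The Asymmetry of the Posterior Process

The variables $\xi_i$ are bounded below but not above. We show that in high dimension the process $Y_\xi$ retains enough of the individual $\xi_i$ for this asymmetry to be visible in the uniform norm. One half of the coordinates is used to separate the observations. The other half produces the factor $\sqrt q$, in the manner of the mixed norm inequality of Littlewood (1930). A process $G$ is called symmetric if $G$ and $-G$ have the same law.

**Proposition 4.1.** *Let $\mu_0$ be comparable to a product. There is a constant $C_0$, depending only on $M$, with the following property. Suppose that the integers $p\ge1$ and $R\ge2$ satisfy*
$$C_0R^4n^{1/p}\log n\le q\le n^{1/4},\qquad(11R)^p\le n^{1/4},\tag{4.1}$$
*and put $r=c\sqrt q\,2^{-p/2}e^{-3p/R}(\log n)^{-4}$. Then, for a set of samples of probability at least $1-n^{-2}$, every coupling of $Y_\xi$ with a symmetric process $G$ satisfies*
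$$P\{\|Y_\xi-G\|\ge r\mid\text{data}\}\ge1/4 .$$
*For these samples, $\gamma(Y_\xi)\ge r/8$.*

*Proof. Step 1: properties of the sample.* Put $m=\lfloor q/2\rfloor$, $\theta=1/(2R)$ and $B=Rp$. For $l\le m$ choose $a_l,b_l$ with $\pi\{x^l>a_l\}=1/m$ and $\pi\{x^{m+l}>b_l\}=\theta$. Define
$$L(x)=\{l\le m:x^l>a_l\},\qquad y(x)=\big(1\{x^{m+l}\le b_l\}\big)_{l\le m}.$$
These are independent under $\pi$. Let $I_l=\{i\le S:L(x_i)=\{l\}\}$ and $I=\bigcup_lI_l$.

Add to the data an independent Poisson process of intensity $n(M\pi-\mu_0)$. The enlarged sample $x_1,\dots,x_{S'}$ is Poisson with intensity $nM\pi$. Write $y_i=y(x_i)$ and let $\bar y_i$ be the mean of its coordinates. Put
$$z_i^l=y_i^l-\bar y_i,\qquad v_i=\bar y_i(1-\bar y_i),\qquad\langle y,y'\rangle=m^{-1}\sum_ly^ly'^l,\qquad\eta=2\sqrt{(\log n)/m}.$$

We have $\pi\{|L|=1\}\ge1/e$ and $\pi\{|L|\ge j\}\le1/j!$. Poisson tail bounds and Hoeffding's inequality then show that, outside an event of probability $O(n^{-3})$,
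$$S'\le2Mn,\qquad|I|\ge n/(3M),\qquad\max_i|L(x_i)|\le\log n,\tag{4.2}$$
$$|\bar y_i-(1-\theta)|\le\eta,\qquad|\langle y_h,y_i\rangle-(1-\theta)^2|\le\eta\qquad(h\ne i;\ h,i\le S').\tag{4.3}$$
By (4.1), $\eta^2\le12/(C_0R^4n^{1/p})$. For large $C_0$ we thus have $\eta\le1/(10R^2)$, and (4.3) yields
$$\bar y_i\ge(1-\theta)e^{-1/R^2},\qquad v_i\ge\theta(1-\theta)e^{-1/R},\qquad|\langle y_h,z_i\rangle|\le3\eta\quad(h\ne i).\tag{4.4}$$

*Step 2: an almost biorthogonal system.* Let $\mathbf j=(j_1,\dots,j_B)$ be uniform on $\{1,\dots,m\}^B$, and let $E_{\mathbf j}$ denote the average over it. Put $D_i=\bar y_i^{B-p}v_i^p$ and
$$f_i(\mathbf j)=\prod_{b=1}^By_i^{j_b},\qquad\kappa_i(\mathbf j)=\binom Bp^{-1}D_i^{-1}\sum_{T\subset\{1,\dots,B\},\,|T|=p}\ \prod_{b\in T}z_i^{j_b}.$$
By (4.4) and $(1-\theta)^R\ge1/2$,
$$D_i\ge(1-\theta)^B\theta^pe^{-2p/R}\ge(11R)^{-p}.$$
In particular $|\kappa_i|\le n^{1/4}$.

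Independence of the $j_b$ gives
$$\Theta_{hi}:=E_{\mathbf j}f_h\kappa_i=\bar y_h^{B-p}\langle y_h,z_i\rangle^p/D_i .$$
Since $\langle y_i,z_i\rangle=v_i$, we obtain, for large $C_0$,
$$\Theta_{ii}=1,\qquad\Theta_{hi}^2\le(33R\eta)^{2p}\le\frac{14000}{C_0n}\quad(h\ne i).\tag{4.5}$$

The coordinates of $z_i$ have mean zero, so the terms of $\kappa_i$ are orthogonal. Hence
$$(E_{\mathbf j}\kappa_i^2)^{-1}=\binom Bp\bar y_i^{2(B-p)}v_i^p\ge\binom Bp(1-\theta)^{2B-p}\theta^pe^{-3p/R}\ge\sigma^2:=\frac{2^{-p}e^{-5p/R}}{ep}.$$
The last step uses
$$\binom Bp\ge\frac{((R-1)e)^p}{ep},\qquad(1-\theta)^{2B-p}\ge e^{-p},\qquad1-1/R\ge e^{-2/R}.$$

Let $V_l(\mathbf j)$ be the sum of $\kappa_i(\mathbf j)^2$ over those $i\le S'$ with $L(x_i)=\{l\}$. Given $S'$ and the $y_i$, each index is included independently with probability at most $1/m$, and each term is at most $\sqrt n$. Therefore $Ee^{V_l/\sqrt n}\le e^{2EV_l/\sqrt n}$, and
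$$V_l(\mathbf j)\le\frac2m\sum_{i\le S'}\kappa_i(\mathbf j)^2+n^{3/4}$$
except with probability $\exp(-n^{1/4})$. By (4.1), $R\le n^{1/16}$ and $p\le\log n$, so the number $m^{B+1}$ of pairs $(l,\mathbf j)$ is at most $\exp(n^{1/8})$. We may thus assume that the inequality holds for all pairs. As $n^{3/4}\le n/m$ and $\sigma\le1$,
$$E_{\mathbf j}\max_lV_l(\mathbf j)\le\frac{Cn}{m\sigma^2}.\tag{4.6}$$
The excluded events have total probability at most $n^{-2}$. From now on the points are fixed.

*Step 3: a lower bound for the norm.* For $w\in\mathbb R^S$ and fixed $\mathbf j$, consider
$$F(u)=\sum_{i\le S}w_if_i(\mathbf j)\prod_{l\in L(x_i)}u_l,\qquad u\in[0,1]^m .$$
At a vertex $u$ this is a value of $\sqrt n\,Y_w$. Indeed, take $t^l=a_l$ when $u_l=0$, take $t^{m+l}=b_l$ when $l$ occurs in $\mathbf j$, and set the other coordinates equal to $1$. Since $F$ is affine in each variable, $|F|\le\sqrt n\,\|Y_w\|$ on $[0,1]^m$.

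For a vertex $u$, the polynomial $s\mapsto F(su)$ has degree at most $\log n$. By Markov's inequality for polynomials on $[0,1]$, its derivative at zero is at most $2(\log n)^2\sqrt n\,\|Y_w\|$ in absolute value. That derivative is $\sum_lu_l\sum_{i\in I_l}w_if_i(\mathbf j)$. Choosing $u$ to select first the positive and then the negative inner sums, we get
$$\sum_l\Big|\sum_{i\in I_l}w_if_i(\mathbf j)\Big|\le4(\log n)^2\sqrt n\,\|Y_w\| .\tag{4.7}$$

Let $\Theta$ now denote the matrix on $I\times I$ with entries $\Theta_{hi}$ when $h,i$ belong to the same $I_l$, and zero otherwise. For the rest of the proof, Euclidean norms and inner products are taken over $I$. Put
$$H(\xi)=E_{\mathbf j}\max_l\Big|\sum_{i\in I_l}\xi_i\kappa_i(\mathbf j)\Big| .$$
Then (4.7) gives
$$w\cdot\Theta\xi=E_{\mathbf j}\sum_l\Big(\sum_{h\in I_l}w_hf_h\Big)\Big(\sum_{i\in I_l}\xi_i\kappa_i\Big)\le4(\log n)^2\sqrt n\,\|Y_w\|\,H(\xi).\tag{4.8}$$
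Since $Ee^{\lambda\xi_i}\le e^{\lambda^2}$ for $|\lambda|\le1/2$, the expectation over $\xi$ of the maximum in $H$ is at most $C\log(2m)\max_lV_l(\mathbf j)^{1/2}$. By (4.6),
$$EH(\xi)\le H_0:=C\sigma^{-1}\sqrt{n/m}\,\log n .$$

*Step 4: a set far from its reflection.* Let $\mathcal A$ be the set of $\xi\in[-1,\infty)^S$ such that
$$\big||\xi|^2-|I|\big|\le\frac{|I|}{100},\qquad\sum_{i\in I}(\xi_i-1)_+^2\ge\frac{|I|}4,\qquad|\Theta\xi-\xi|^2\le\frac{|I|}{10^4},\qquad H(\xi)\le10H_0 .$$
The first two conditions fail with probability $O(1/n)$, because $E\xi_i^2=1$ and $E(\xi_i-1)_+^2=2e^{-2}>1/4$. By (4.2) and (4.5), $E|\Theta\xi-\xi|^2\le10^{-5}|I|$ if $C_0$ is large. So each of the last two conditions fails with probability at most $1/10$. Hence $P(\mathcal A)\ge3/4$.

Let $\xi,\xi'\in\mathcal A$ and $w=\xi+\xi'$. As $w_i\ge\xi_i-1$, we have $|w|^2\ge|I|/4$. Also $|w|\le2.01\sqrt{|I|}$. Therefore
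$$w\cdot\Theta\xi=\tfrac12\big(|w|^2+|\xi|^2-|\xi'|^2\big)+w\cdot(\Theta\xi-\xi)\ge0.09\,|I| .$$
With (4.2) and (4.8) this gives
$$\|Y_\xi+Y_{\xi'}\|\ge c'\sigma\sqrt q\,(\log n)^{-3}\ge2r,$$
where $c'>0$ depends only on $M$ and the constant in $r$ is taken small enough.

The open $r$-neighborhood of $\{Y_\xi:\xi\in\mathcal A\}$ is thus disjoint from its negative. A symmetric process belongs to it with probability at most $1/2$, and the first assertion follows.

Finally, let $G$ be any Gaussian process with $E\|Y_\xi-G\|<\infty$. Since $Y_\xi$ is centered, $\|EG\|\le E\|Y_\xi-G\|$. The process $G-EG$ is symmetric, so
$$r/4\le E\|Y_\xi-(G-EG)\|\le2E\|Y_\xi-G\| .\qquad\square$$

## 5. The Limiting Posterior Distributions

We now allow $q,\alpha,\beta$ and $\mu_0$ to depend on $n$, with $M$ fixed. Write
$$\rho_n=\rho(X_n,W),\qquad\gamma_n=\gamma(X_n)\le\rho_n .$$
The exceptional probabilities in Propositions 3.1 and 4.1 are summable. The almost sure statements below therefore hold however the samples for different $n$ are related. For a bounded prior and $\mu_0(\mathcal X)\le M$, Lemma 3.1 and a Poisson tail bound give
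$$\rho(X_n,Y_\xi)=O(n^{-1/2})\quad\text{almost surely.}\tag{5.1}$$

The following theorem is our main result.

**Theorem 5.1.** *Let the prior be bounded, and put $q_n^*=2^{\sqrt{\log_2n}}$.*

(i) *If $\mu_0$ is dominated by a product and $q\le q_n^*(\log n)^{-2}$, then $\rho_n\to0$ almost surely.*

(ii) *If $\mu_0$ is comparable to a product and $q\ge q_n^*(\log n)^9$, then $\gamma_n\to\infty$ almost surely. Moreover, almost surely for all large $n$, every coupling of $X_n$ with a centered Gaussian process $G$ satisfies*
$$P\{\|X_n-G\|\ge c\sqrt{\log n}\mid\text{data}\}\ge1/5 .$$

*Proof.* Put $\ell=\sqrt{\log_2n}$ and $p=\lceil\ell\rceil$.

(i) Apply Proposition 2.1 with $Q=\lfloor2^\ell(\log n)^{-2}\rfloor$ and $\varepsilon=1/p$. For large $n$,
$$Cp^2Q\log(eQ)\le2^{\ell-6}.$$
We may therefore take $d=n2^{-5\ell}\ge2^{(\ell-6)(\ell+1)}$, and then $\delta_d(\mu_0)^2\le C2^{-\ell}$. In Proposition 3.1 we have $k\le3\cdot2^\ell/\log n\le2^\ell$. Together with (5.1), that proposition gives
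$$\rho_n\le C\big\{(\log n)^{-1/2}+2^{-\ell/2}\big\}$$
almost surely for all large $n$.

(ii) Let $Q=\lceil2^\ell(\log n)^9\rceil$ and restrict all processes to those $t$ with $t^j=1$ for $j>Q$. This cannot increase the norm. The restriction of $Y_\xi$ is the corresponding process for the projected sample, whose intensity is again comparable to a product.

Apply Proposition 4.1 in dimension $Q$ with $R=p$. Condition (4.1) holds for large $n$, since $n^{1/p}\le2^\ell$, $R^4\log n=O((\log n)^3)$ and $(11R)^p=n^{o(1)}$. We obtain $r\ge c\sqrt{\log n}$. Both assertions now follow from (5.1). □

The same estimates determine the exponent of the error on both sides of the critical dimension.

**Theorem 5.2.** *Let the prior be bounded and let $\mu_0$ be comparable to a product. Suppose that $q/\log n\to\infty$ and $\log q=o(\log n)$. Then almost surely both $\log_2\rho_n$ and $\log_2\gamma_n$ are equal to*
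$$\frac12\log_2q-\Big(\frac12+o(1)\Big)\frac{\log n}{\log(q/\log n)}+O(\log\log n).$$

*Proof.* Put $u=q/\log n$ and $p_n=\log n/\log u$. Then $p_n\to\infty$ and $p_n=o(\log n)$. Fix $0<\varepsilon\le1/5$.

For the upper bound, use Proposition 2.1 with $Q=q$ and $p=\lfloor(1-\varepsilon)p_n\rfloor$. The expression raised to the power $p$ there is $u^{1+o(1)}$, so $d=n^{1-\varepsilon/2}$ is admissible for large $n$. The term $(dk/n)^{1/4}$ in Proposition 3.1 is at most $n^{-\varepsilon/9}$, which is negligible beside $2^{-p/2}=n^{-o(1)}$. Hence, eventually,
$$\rho_n\le C\sqrt{q\log n}\;e^{3\varepsilon p}2^{-p/2}.$$

For the lower bound, take $R=\lceil1/\varepsilon\rceil$ and $p=\lceil(1+\varepsilon)p_n\rceil$. Then $n^{1/p}=o(u)$ and $(11R)^p=n^{o(1)}$, so (4.1) holds for large $n$. Proposition 4.1 and (5.1) give, eventually,
$$\gamma_n\ge c\sqrt q\,(\log n)^{-4}e^{-3\varepsilon p}2^{-p/2}.$$
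Let $\varepsilon\to0$ along a sequence. □

*Example 5.1.* Let $\alpha$ and $\mu_0$ be Lebesgue measure, let $\beta\equiv1$, and let $q=\lfloor(q_n^*)^a\rfloor$ with $a>0$. Then almost surely
$$\rho_n=(q_n^*)^{(a-1/a)/2+o(1)},$$
and the same is true of $\gamma_n$. On this scale, no Gaussian process approximates the posterior better than the Wiener process does.

Without a product structure we have the following sufficient condition.

**Theorem 5.3.** (i) *There is a constant $c_0>0$, depending only on $M$, such that $\rho_n\to0$ almost surely whenever the prior is bounded, $\mu_0(\mathcal X)\le M$ and*
$$q\le c_0(\log n)^3/(\log\log n)^6 .$$

(ii) *If $q,\alpha,\beta,\mu_0$ are fixed, then $\rho_n\to0$ almost surely for every weighted gamma prior and every finite $\mu_0$.*

*Proof.* Propositions 2.2 and 3.1 with $d=\sqrt n$ give, almost surely for large $n$,
$$\rho(Y_\xi,W)\le C(\log n)^5\exp\{-c\,c_0^{-1/6}\log\log n\}+n^{-1/9}.$$
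This tends to zero if $c_0$ is small. Use (5.1) for (i) and Lemma 3.1(b) for (ii). □

*Remark.* If $\mu_0$ has a continuous distribution function, then $W$ has continuous paths, and $\rho_n\to0$ implies weak convergence in $D[0,1]^q$. Thus part (ii) contains Proposition 4.1 of Lo (1982). We do not know whether Theorem 5.1(i) holds for all intensities of bounded mass.

## 6. Applications

The prior is assumed to be bounded in (a), (b) and (c).

**(a) Functionals of the Intensity.** Let $\Psi$ be measurable with $|\Psi(f)-\Psi(g)|\le\|f-g\|$. The Kantorovich distance between the posterior law of $\Psi(X_n)$ and the law of $\Psi(W)$ is at most $\rho_n$. Under the conditions of Theorem 5.1(i) or Theorem 5.3(i), all such functionals are therefore approximated simultaneously. They include one-sided and two-sided suprema over any family of orthants, and $L^p$ norms with respect to any probability on the index set. They may depend on the data.

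**(b) Polynomial Rates.** Let $\mu_0$ be comparable to a product. Then $\rho_n=O(n^{-a})$ almost surely for some $a>0$ if and only if $q=O(\log n)$.

Indeed, let $q\le Q=\lceil b\log n\rceil$ with $b\ge1$. In Proposition 2.1 take $\varepsilon=1/20$ and $p=\lfloor b'\log n\rfloor$. If $b'>0$ is small, then $d=\sqrt n$ is admissible and $\delta_d^2\le M(0.7)^p$. Proposition 3.1 and (5.1) give a polynomial rate.

Conversely, let $q/\log n\to\infty$ along a subsequence. Restrict to $\min\{q,\lceil(\log n)^2\rceil\}$ coordinates. The lower bound in the proof of Theorem 5.2 gives $\gamma_n\ge n^{-o(1)}$ along that subsequence.

**(c) Latent Class Intensities.** Theorem 5.1(i) remains true if $\mu_0\le\sum_{l\le m}w_l\pi_l$, where the $\pi_l$ are product probabilities, $w_l\ge0$, $\sum w_l\le M$ and $m\le q_n^*$.

To see this, adjoin the label $l$ to the point $x$, apply Proposition 2.1 separately for each label, and take conditional expectations given $x$. The bound on the width is unchanged, and $d$ is multiplied by $m$. In the proof of Theorem 5.1(i), the term $2^{-\ell/2}$ becomes $2^{-\ell/4}$.

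**(d) Nonconjugate Priors.** Let the prior be a finite completely random measure, without drift or fixed atoms, with Lévy intensity $s^{-1}g(s,x)\,ds\,\alpha(dx)$. Suppose that $\alpha$ is nonatomic, $\alpha(\mathcal X)\le M$, $0<g\le M$ and $|\partial_s\log g|\le M$.

By James (2005), a version of the posterior is the sum of two independent parts. The first is a completely random measure whose Lévy intensity is that of the prior multiplied by $e^{-ns}$. Its expected mass is at most $M^2/n$. The second has independent jumps at the distinct observed points. At a point $x$ observed $j$ times, the jump has density proportional to $s^{j-1}e^{-ns}g(s,x)$.

By monotonicity of likelihood ratios, this jump lies stochastically between gamma variables of shape $j$ and rates $n+M$ and $n-M$. Its quantile coupling with a gamma variable of shape $j$ and rate $n$ thus has mean error at most $2Mj/(n^2-M^2)$. It follows that
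$$\rho(X_n,Y_\xi)\le2\sqrt n\,\Big(\frac{M^2}n+\frac{2MS}{n^2-M^2}\Big).$$
So (5.1) holds, and Theorems 5.1, 5.2 and 5.3(i) apply to these priors with the same critical dimension and the same exponents.

## References

Beck, J.: Lower bounds on the approximation of the multivariate empirical process. Z. Wahrscheinlichkeitstheorie verw. Gebiete **70**, 289–306 (1985)

Blais, E., O'Donnell, R., Wimmer, K.: Polynomial regression under arbitrary product distributions. Mach. Learn. **80**, 273–294 (2010)

Boucheron, S., Gassiat, E.: A Bernstein–von Mises theorem for discrete probability distributions. Electron. J. Statist. **3**, 114–148 (2009)

Cattaneo, M.D., Masini, R.P., Underwood, W.G.: Higher-order Yurinskii coupling. arXiv:2611.41795 (2026)

Chernozhukov, V., Chetverikov, D., Kato, K.: Empirical and multiplier bootstraps for suprema of empirical processes of increasing complexity, and related Gaussian couplings. Stochastic Process. Appl. **126**, 3632–3651 (2016)

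Dedecker, J., Merlevède, F., Rio, E.: Strong approximation of the empirical distribution function for absolutely regular sequences in $\mathbb R^d$. Electron. J. Probab. **19**, 1–56 (2014)

Diakonikolas, I., Kane, D.M., Ren, L.: Faster algorithms for agnostically learning disjunctions and their implications. arXiv:2504.15244 (2025)

Dudley, R.M.: The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. J. Funct. Anal. **1**, 290–330 (1967)

Feldman, V., Kothari, P.: Agnostic learning of disjunctions on symmetric distributions. J. Mach. Learn. Res. **16**, 3455–3467 (2015)

Huang, L., Lin, J., Wang, T., Pang, L.: The positivity barrier in empirical-to-Gaussian approximation. arXiv:2612.19842 (2026)

James, L.F.: Bayesian Poisson process partition calculus with an application to Bayesian Lévy moving averages. Ann. Statist. **33**, 1771–1799 (2005)

James, L.F.: Large sample asymptotics for the two-parameter Poisson–Dirichlet process. IMS Collections **3**, 187–199 (2008)

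Kim, Y.: Nonparametric Bayesian estimators for counting processes. Ann. Statist. **27**, 562–588 (1999)

Ledoux, M., Nourdin, I., Peccati, G.: Stein's method, logarithmic Sobolev and transport inequalities. Geom. Funct. Anal. **25**, 256–306 (2015)

Littlewood, J.E.: On bounded bilinear forms in an infinite number of variables. Quart. J. Math. **1**, 164–174 (1930)

Lo, A.Y.: Bayesian nonparametric statistical inference for Poisson point processes. Z. Wahrscheinlichkeitstheorie verw. Gebiete **59**, 55–66 (1982)

Lo, A.Y.: A large sample study of the Bayesian bootstrap. Ann. Statist. **15**, 360–375 (1987)

Lo, A.Y., Weng, C.-S.: On a class of Bayesian nonparametric estimates: II. Hazard rate estimates. Ann. Inst. Statist. Math. **41**, 227–245 (1989)

Panov, M., Spokoiny, V.: Finite sample Bernstein–von Mises theorem for semiparametric problems. Bayesian Anal. **10**, 665–710 (2015)

Pinelis, I.F., Sakhanenko, A.I.: Remarks on inequalities for large deviation probabilities. Theory Probab. Appl. **30**, 143–148 (1986)

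Præstgaard, J., Wellner, J.A.: Exchangeably weighted bootstraps of the general empirical process. Ann. Probab. **21**, 2053–2086 (1993)

Ray, K., van der Vaart, A.: On the Bernstein–von Mises theorem for the Dirichlet process. Electron. J. Statist. **15**, 2224–2246 (2021)

Rio, E.: Local invariance principles and their application to density estimation. Probab. Theory Related Fields **98**, 21–45 (1994)

Wichura, M.J.: Inequalities with applications to the weak convergence of random processes with multi-dimensional time parameters. Ann. Math. Statist. **40**, 681–687 (1969)
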